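# Multiple-component Disruptions in Radial Distribution Networks: An $N-2$ Planning Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many simultaneous failures a radial network must be planned against so that a small upgrade protects it from any number of them. We work in the multi-stage LinDistFlow model of Yang and Nagarajan, with a common recovery time, nonnegative loads and no ramping limits. The answer is two.

Suppose distributed energy resources of total output range $U$ are located at $m$ buses. We turn an optimal $N-2$ policy into a policy for arbitrarily many, arbitrarily correlated failures with the same component failure probabilities. The worst-case expected operating cost grows by a factor of at most four. The upgrade consists of at most $m-1$ voltage regulators and of reliable reserve units, limited in power but not in energy, with total rating at most $U(1+\frac12\log_2 m)$. The logarithmic term is sharp. Starting from $N-1$, the reserve needed on $n$ buses can be $(n-1)U$. Starting from $N-k$ with $k\ge2$, the logarithmic term has worst-case order $U\log m/\log k$.

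We also treat ideal batteries of finite energy, in an active-power model fed only by the substation. If such a network survives repeated outages of any two lines, then $1+\log_2 m$ times the storage lets it survive equally many outages of any size. An unbranched feeder needs no extra storage.

## 1 Introduction

The $N-1$ criterion protects a power network against the loss of one component. A storm can remove many components at once, and there are exponentially many such scenarios. A planner must therefore choose a number $k$ of simultaneous failures at which to stop.

Yang and Nagarajan (2022) model repeated $N-1$ disruptions in a radial network, with random timing and a recovery phase. In their Section 4.3.4 they test the resulting policy against multiple-component disruptions on a 123-bus case. It costs only about 7% more than a policy trained for those disruptions. This raises a structural question: *does a radial network have a fixed $k$ beyond which further simultaneous failures matter little?*

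Previous work treats the scenario list or the number $k$ as an input. Bienstock and Verma (2010) search for damaging sets of $k$ lines, and Yamangil et al. (2015) design upgrades for a list of damage scenarios. The closest model is that of Babaei et al. (2018), who optimize against all distributions with bounded line failure probabilities and at most $k$ simultaneous outages. We adopt their ambiguity set. They study the effect of $k$ numerically.

The closest guarantees we know are those of Agrawal et al. (2010), who compare arbitrary correlation with independence. Their bounds need submodularity or a suitable cost-sharing scheme, and they show that the gap can otherwise be exponential. Outage costs with distributed energy resources (DERs) are not submodular, since a load between two sources is lost only when both sides fail. Blanchini et al. (2000) study the control of buffered flow networks with failures. We know of no earlier bound on the capacity that separates $N-k$ planning from planning against all outages on a radial network.

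We make three contributions:

- Under Assumptions A.1–A.4 below, we convert an optimal $N-k$ policy, $k\ge2$, into a policy for all outages. It loses a factor of four in operating cost and uses regulators and a logarithmic amount of reserve power (Theorem 4). Neither bound depends on the horizon or on the number of disruptions.
- We prove matching lower bounds on the reserve (Theorem 6). For $k=1,2$, our placement is optimal against worst-case loads at every bus of every tree, apart from one local copy of each DER.
- For ideal batteries in a substation-fed active-power model, we prove a corresponding bound on energy capacity (Theorem 7). It yields a polynomial-time storage sizing algorithm that is exact on unbranched feeders and within a logarithmic factor on trees (Corollary 8).

Section 2 formulates the problem. Section 3 constructs the policy and proves the upper and lower bounds. Section 4 treats finite energy.

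## 2 Problem Formulation

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $\mathcal N$ | the $n$ buses, forming a tree rooted at the substation bus $0$ |
| $\pi(v)$, $D_v$ | parent of $v$; subtree of $v$, including $v$ |
| $\mathcal G$, $\mathcal B$ | generators other than the substation, and batteries (together, the DERs) |
| $d_v$, $\ell_v$, $\sigma_v$ | demand, load mismatch and total DER output at $v$ |
| $\varphi_v$, $V_v$ | flow into $v$ from its parent; squared voltage at $v$ |
| $W_v$, $R_v$, $X_v$ | thermal limit, resistance and reactance of the line into $v$ |
| $s_g$, $s_b$ | output of generator $g$ and of battery $b$ |
| $u_b$, $w_b$, $\eta_b$ | power rating, state of charge and concave efficiency curve of $b$ |
| $p_e$ | probability that component $e$ fails in a given disruption |

Powers are vectors in $\mathbb R^2$, with an active and a reactive part. *Line $v$* joins $\pi(v)$ to $v$. The substation counts as component $0$, and $\varphi_0$ is its output. An outage is thus a set $F\subseteq\mathcal N\cup\mathcal G$.

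A *dispatch* $x$ under $F$ satisfies the following constraints in each of its periods:

$$\varphi_v+\sigma_v+\ell_v=d_v+\sum_{c:\,\pi(c)=v}\varphi_c,\qquad \underline V\le V_v\le\bar V\qquad \forall v\in\mathcal N,\tag{1a}$$

$$\|\varphi_v\|_2\le W_v,\qquad V_v=V_{\pi(v)}-2(R_v,X_v)\cdot\varphi_v\qquad\forall v\in\mathcal N\setminus(F\cup\{0\}),\tag{1b}$$

$$\varphi_v=0\quad\forall v\in F\cap\mathcal N,\qquad s_g=0\quad\forall g\in F\cap\mathcal G,\tag{1c}$$

$$\|s_{bt}\|_2\le u_b,\qquad s^p_{bt}\le\eta_b(y_{bt}),\qquad w_{bt}=w_{b,t-1}-y_{bt}\Delta t\in[0,\bar I_b]\qquad\forall b\in\mathcal B.\tag{1d}$$

Here $y_{bt}$ is the battery's active output before losses. In addition, $\varphi_0$ and each $s_g$ lie in given bounded boxes. The cost $C(x)$ is the sum over periods of the generation costs and the penalty $c^l\sum_v\|\ell_v\|_1$. As in Yang and Nagarajan (2022), a mismatch of either sign and any size is allowed at every bus.

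We make the following assumptions.

**A.1** A disruption starting at $t$ occupies the window $\mathcal T_t=\{t,\dots,\min(t+\tau,T)\}$. The waiting time from the end of a window to the next disruption is independent of the past and of the components that fail.

**A.2** $\sum_e p_e\le1$, which holds for the failure probabilities of any $N-1$ model.

**A.3** There are no ramping limits, and all buses have the same voltage band.

**A.4** Demands are componentwise nonnegative. Generation costs are convex, nonnegative and zero at zero output. Output boxes contain the origin, and $\eta_b(0)=0$.

We keep the timing of disruptions and the probabilities $p_e$ fixed, and vary only how failures coincide. Following Babaei et al. (2018), let

$$\mathcal P_k=\Big\{\text{distributions }\mu\text{ on outages of size at most }k:\ \sum_{F\ni e}\mu(F)\le p_e\ \ \forall e\Big\}.$$

The empty outage is allowed, and $\mathcal P_\infty$ has no size restriction. For fixed ratings $u$, the *$N-k$ model* is

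$$f_t^F(w)=\min_x\ \{C(x)+h_t(w(x))\},\tag{2a}$$

$$g_t(w)=\max_{\mu\in\mathcal P_k}\ \sum_F\mu(F)f_t^F(w),\tag{2b}$$

$$h_t(w)=\min_x\ \mathbb E\big[C(x_{<t'})+g_{t'}(w(x_{<t'}))\big].\tag{2c}$$

In (2a), $x$ is a dispatch on $\mathcal T_t$ under $F$ that starts from charge $w$ and ends at $w(x)$. In (2c), $x$ is an outage-free plan for the periods after $\mathcal T_t$, starting from $w$. Its part $x_{<t'}$ is carried out until the next disruption time $t'$. We put $t'=T+1$ if there is no further disruption, $g_{T+1}=0$, and $\mathcal T_0=\emptyset$.

Zero flows and idle devices are always feasible. By compactness and backward induction, the value functions are lower semicontinuous and the minima are attained. Define

$$J_k(u)=h_0(w_0),\qquad z_k=\min_{0\le u\le\bar u}\Big\{\sum_b c_b^Bu_b+J_k(u)\Big\},$$

where $w_0$ is the initial charge and $c^B_b$ is the price of battery capacity. Then $z_1\le z_2\le\dots\le z_\infty$. The $N-1$ distribution of Yang and Nagarajan belongs to $\mathcal P_1$, so under our assumptions their optimal value is at most $z_1$.

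For fixed $k$, (2b) is a linear program of polynomial size. The unrestricted model is hard even without storage.

**Proposition 1.** *Computing $z_\infty$ is NP-hard on a star with one disruption and no batteries.*

*Proof.* We reduce from unweighted maximum cut (Garey et al. 1976). Replace each edge of the given graph by two opposite arcs. The star has the substation at its center and one leaf per vertex. Each leaf has a unit generator that never fails. Generation is free, impedances are zero, line and substation limits are ample, $c^l=1$, and $p_v=1/n$ for $v\in\mathcal N$.

A disruption occurs surely, and its window has one period per arc. In the period of arc $(i,j)$, leaf $i$ has active demand $0$, leaf $j$ has demand $2$, and every other leaf has demand $1$. There is no other demand. An outage $F$ therefore costs

$$\sum_{(i,j)}\big(\mathbf 1[j\in F]+\mathbf 1[0\in F,\ i\in F,\ j\notin F]\big).$$

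Its expectation is at most $(\text{number of arcs}+\text{maximum cut})/n$. To attain this value, let $F^*$ be one side of a maximum cut. Put mass $1/n$ on $F^*\cup\{0\}$, mass $1/n$ on each single leaf outside $F^*$, and the rest on $\emptyset$. □

**Definition 1.** An *upgrade* installs two kinds of equipment, used only during recovery windows.

- A *reserve unit* of rating $r_v$ adds any injection of Euclidean norm at most $r_v$ to the supply at $v$. It does not fail, and its energy is neither limited nor charged for.
- A *regulator* on line $v$ replaces $V_{\pi(v)}$ in (1b) by any value in $[\underline V,\bar V]$.

We write $\hat J(u)$ for the value $J_\infty(u)$ of the upgraded network.

Like the batteries of Yang and Nagarajan, reserve units will be priced by their power rating. Energy limits are the subject of Section 4.

## 3 A Decomposition-based Policy

Given a large outage, we divide the network into regions that each see at most $k$ of the failures. Each region runs the $N-k$ response to the failures it sees. Neighboring regions may disagree about the flow on the line between them, and a reserve unit covers the part of the disagreement caused by DERs.

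### 3.1 Network Decomposition

Let $a_v$ be the total output range of the DERs at $v$. A generator contributes the diameter of its box, and a battery contributes $2u_b$. Put $A_v=\sum_{j\in D_v}a_j$ and $U=A_0$. Let $m\ge1$ bound the number of buses with $a_v>0$. The *skeleton* is the subtree $\mathcal S=\{0\}\cup\{v:A_v>0\}$.

**Definition 2.** A *$k$-partition* divides $\mathcal S$ into connected *pieces*. The *top* of a piece is its bus nearest the root. Within a piece, any set of non-top buses, none an ancestor of another, must have at most $k-1$ members. Tops other than $0$ are called *heads*, and

$$\rho_v=\sum_{c\text{ a head},\ \pi(c)=v}A_c .$$

For $k=1$ the pieces are single buses, and $\sum_v\rho_v\le(n-1)U$. For $k=2$ we use the heavy paths of Sleator and Tarjan (1983): each non-leaf bus of $\mathcal S$ shares its piece with one child of largest $A_c$. The next lemma is the usual entropy estimate for such decompositions, with the constants we need.

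**Lemma 2.** *For $k\ge2$ there is a $k$-partition with at most $m-1$ heads and $\sum_v\rho_v\le U\log_k m$. The heavy paths form a $2$-partition with at most $m-1$ heads and $\sum_v\rho_v\le\frac12U\log_2m$.*

*Proof.* We may assume $U>0$. Given a top $i$, initially the root, take the buses $j\in D_i$ with $A_j>A_i/k$. They form a tree whose leaves have disjoint subtrees, so there are at most $k-1$ leaves. Extend each leaf by a downward path to a leaf of $\mathcal S$. This is the piece of $i$. Repeat on each skeleton subtree that hangs from it.

Every such subtree has weight at most $A_i/k$. Hence a bus $j$ with $a_j>0$ lies in $D_c$ for at most $\log_k(U/a_j)$ heads $c$. By concavity,

$$\sum_v\rho_v\le\sum_ja_j\log_k(U/a_j)\le U\log_km.$$

In both constructions every piece contains a leaf of $\mathcal S$, and that leaf has $a_j>0$. So there are at most $m$ pieces.

For heavy paths, let $\Phi_v=\sum_{j\in D_v}a_j\log_2(A_v/a_j)$, with zero weights omitted. Suppose the children of $v$ have total weight $A'>0$ and proportions $q_c=A_c/A'$, the largest being $q^*$. The entropy satisfies $H(q)\ge2(1-q^*)$. For $q^*\ge\frac12$ this follows from concavity of the binary entropy, and for $q^*\le\frac12$ it follows from $H(q)\ge\log_2(1/q^*)$. Thus

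$$\Phi_v-\sum_c\Phi_c\ \ge\ A'H(q)\ \ge\ 2\rho_v.$$

If $A'=0$, the two outer terms vanish. Summing over $v$ gives $2\sum_v\rho_v\le\Phi_0\le U\log_2m$. □

The *upgrade of a $k$-partition* installs reserve $r_v=a_v+\rho_v$ at each bus and a regulator on the line into each head. It does not depend on the demands, the line data or the failure probabilities.

### 3.2 Performance Guarantee

The main step assembles responses to small outages into a response to a large one.

**Lemma 3.** *Assume A.3–A.4, and install the upgrade of a $k$-partition. Fix a window and an initial charge. For each $S\subseteq\mathcal N$ with $|S|\le k$, let $x^S$ be a dispatch of the original network under $S$. Let $x^*$ be any one of these dispatches. Then for every outage $F$ there is a list $\mathcal M(F)$ of subsets of $F\cap\mathcal N$, repetitions allowed, such that:*

1. *each entry has size at most $k$, there are at most $1+3|F|$ entries, and each component occurs in at most three entries;*
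2. *the upgraded network has a dispatch under $F$ in which the batteries follow $x^*$ and whose cost is at most $\sum_{S\in\mathcal M(F)}C(x^S)$.*

*Proof.* All steps are applied period by period.

*Step 1: regions.* Let $F'=F\cap\mathcal S$. Let $Z$ consist of the root, the members of $F'$, and the tops of all pieces that meet $F'$. The *region* of $i\in Z$ is the set of buses whose nearest ancestor in $Z$ is $i$, where a bus counts as its own ancestor. Define

$$S_i=(\{i\}\cap F')\ \cup\ \{v\in F':\ v\text{ is not a top, and }\pi(v)\text{ is in the region of }i\}.$$

Consider $v$ in the second set. The top of its piece belongs to $Z$ and is an ancestor of $\pi(v)$. Hence $i$ lies between that top and $v$, and so belongs to the same piece. No member of the second set is a proper ancestor of another, because each of them starts a new region. Definition 2 now gives $|S_i|\le k$.

*Step 2: lines.* For each bus $v$ in the region of $i$, copy $V_v$, $\varphi_v$, $\ell_v$ and the DER outputs from $x^{S_i}$. We check (1b) and (1c) for the outage $F'$.

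- If $v\notin Z$, both ends of line $v$ lie in one region, say that of $i$, and $v\notin S_i$. So (1b) is inherited.
- If $v\in F'$, then $v\in S_v$, so $\varphi_v=0$.
- If $v\in Z\setminus(F'\cup\{0\})$, then $v$ is a head and $v\notin S_v$. Its regulator supplies the voltage that $\pi(v)$ has in $x^{S_v}$, and (1b) is inherited from that dispatch.

*Step 3: power balance.* Let $v$ be in the region of $i$. The balance at $v$ can be disturbed only by a child $c\in Z$, whose flow was copied from $x^{S_c}$ instead of $x^{S_i}$. If $c$ is not a head, then $c\in S_i\cap S_c$ and both flows are zero. If $c$ is a head, summing (1a) over $D_c$ in the two dispatches gives

$$\varphi_c^{S_c}-\varphi_c^{S_i}=\sum_{j\in D_c}\big(\sigma_j^{S_i}-\sigma_j^{S_c}\big)+\sum_{j\in D_c}\big(\ell_j^{S_i}-\ell_j^{S_c}\big).\tag{3}$$

The demands have cancelled. The first sum has norm at most $A_c$, and the reserve unit at $v$ supplies it. Over all children this uses a rating of at most $\rho_v$. We add the second sum to $\ell_v$, which restores (1a).

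By the triangle inequality, the added penalty is at most the penalty of $x^{S_i}$ on $D_c$ plus that of $x^{S_c}$ on $D_c$. For fixed $i$, the region of $i$ and the subtrees $D_c$ hanging from it are pairwise disjoint. All costs are nonnegative, so the cost so far is at most

$$\sum_{i\in Z}C(x^{S_i})+\sum_{i\in Z,\ i\text{ a head}}C(x^{S_i}).$$

Enter $S_i$ in $\mathcal M(F)$ once for every $i\in Z$, and a second time if $i$ is a head.

*Step 4: failures outside the skeleton.* Take each $v\in(F\cap\mathcal N)\setminus\mathcal S$ that has no proper ancestor in this set. The subtrees $D_v$ are disjoint and have no DER or reserve output, so currently $\varphi_v=\sum_{j\in D_v}(d_j-\ell_j)$.

Subtract $\varphi_v$ from $\ell_{\pi(v)}$. Then set $\varphi_j=0$, $\ell_j=d_j$ and $V_j=\bar V$ for all $j\in D_v$. This is feasible whichever other lines in $D_v$ have failed. The total mismatch grows by at most $2\sum_{j\in D_v}\|d_j\|_1$.

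In $x^{\{v\}}$ the mismatches on $D_v$ sum to $\sum_{j\in D_v}d_j$. Since demands are nonnegative, their total $1$-norm is at least $\sum_{j\in D_v}\|d_j\|_1$. The added cost is therefore at most $2C(x^{\{v\}})$. Enter $\{v\}$ twice in $\mathcal M(F)$.

*Step 5: devices.* Switch off the generators in $F\cap\mathcal G$, and let every battery follow $x^*$. The total DER output at $v$ changes by at most $a_v$ in norm, and the remaining reserve at $v$ cancels the change. The cost does not increase. This proves part 2.

*Step 6: counting.* The root contributes one entry. Each member of $F'$ accounts for at most one entry of its own and two for the top of its piece. Each failure outside the skeleton accounts for at most two. So there are at most $1+3|F|$ entries.

A failed top $v$ occurs only in $S_v$, hence at most twice. Any other $v\in F'$ occurs once through $S_v$ and at most twice through the region of its parent. A failure outside the skeleton occurs at most twice. □

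Step 5 is what allows the construction to be repeated. The regions imitate different dispatches, but the batteries end in a state that a single $N-k$ response would have reached. We may also choose which response that is.

**Algorithm 1: Response to an outage $F$ at time $t$ and charge $w$**

1. For each $S\subseteq\mathcal N$ with $|S|\le k$, take a minimizer $x^S$ of (2a) in the $N-k$ model.
2. Among these, let $x^*$ have the smallest continuation value $h_t(w(x^S))$.
3. During $\mathcal T_t$, run the dispatch of Lemma 3.
4. Afterwards, follow an optimal plan for $h_t(w(x^*))$ until the next disruption.

Before the first disruption, follow an optimal plan for $h_0(w_0)$.

**Theorem 4.** *Assume A.1–A.4. For every $u$ and $k\ge1$, the upgrade of any $k$-partition satisfies*

$$\hat J(u)\le4J_k(u),$$

*and Algorithm 1 achieves this bound. For $k\ge2$ the upgrade can be chosen with at most $m-1$ regulators and total reserve at most $U(1+\log_km)$. For $k=2$, total reserve $U(1+\frac12\log_2m)$ suffices.*

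*Proof.* Let $\hat g_t,\hat h_t$ be the worst-case expected costs-to-go of Algorithm 1 against $\mathcal P_\infty$. We prove $\hat g_t\le4g_t$ and $\hat h_t\le4h_t$ by backward induction, starting from $\hat g_{T+1}=g_{T+1}=0$.

Suppose $\hat g_{t'}\le4g_{t'}$ for all $t'>t$. The algorithm uses a minimizer of (2c), and $C\ge0$, so $\hat h_t\le4h_t$.

Now fix $w$ and $\mu\in\mathcal P_\infty$. Give each set $S$ the mass

$$\tfrac14\sum_F\mu(F)\cdot\big(\text{multiplicity of }S\text{ in }\mathcal M(F)\big).$$

By Lemma 3 and A.2, the total mass is at most $\frac14(1+3\sum_ep_e)\le1$. The mass of the sets containing $e$ is at most $\frac34p_e$. Adding the missing mass to $\emptyset$ gives a distribution $\nu\in\mathcal P_k$.

By Lemma 3 and the choice of $x^*$, the expected cost-to-go under $\mu$ is at most

$$4\sum_S\nu(S)C(x^S)+4h_t(w(x^*))\ \le\ 4\sum_S\nu(S)\big[C(x^S)+h_t(w(x^S))\big]\ \le\ 4g_t(w).$$

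Maximizing over $\mu$ completes the induction. The size of the upgrade follows from Lemma 2. □

The policy does not need to know $\mu$, which may change from one disruption to the next. If there are no voltage limits, no regulators are needed, because voltages can be recomputed from the flows. If A.2 fails, the same proof gives the factor $1+3\sum_ep_e$.

**Corollary 5.** *Assume A.1–A.4. Suppose all DERs are batteries, located at $m$ buses, and reserve costs $\kappa\le\min_bc_b^B$ per MVA. For $k\ge2$ there is an upgraded design whose battery, reserve and operating costs against $\mathcal P_\infty$ total at most $\max\{4,\,3+2\log_km\}\,z_k$. For $k=2$ the bound improves to $\max\{4,\,3+\log_2m\}\,z_2$. The cost of the at most $m-1$ regulators is not included.*

*Proof.* Take $u$ optimal for $z_k$. Then $\kappa U=2\kappa\sum_bu_b\le2\sum_bc_b^Bu_b$. Apply Theorem 4. □

Since $z_k\le z_\infty$, the same factors hold relative to the optimum of the original network against all outages.

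### 3.3 Tightness

Let $\underline\rho_v^{\,k}$ be the sum of $A_c$ over the children $c$ of $v$, omitting the $k-1$ largest terms.

**Theorem 6.** *For every rooted tree, all weights $a_v\ge0$ and every $k\ge1$, there is an instance with these weights that satisfies A.1–A.4 and has $J_k=0$, but has $\hat J>0$ whenever $r_v<\underline\rho_v^{\,k}$ at some bus. This holds for any placement of regulators.*

*Proof.* Put at each bus a generator with box $[0,a_v]\times\{0\}$ that never fails. Generation is free, impedances are zero, line and substation limits are ample, and $p_v=1/n$ for $v\in\mathcal N$. One disruption occurs surely, and its window has one period for each bus. In the period of $v$, the only demand is an active demand $a_v+\underline\rho_v^{\,k}$ at $v$. There is no demand outside the window.

Let $F\subseteq\mathcal N$ with $|F|\le k$. If no component on the path from the substation to $v$ fails, the substation serves $v$. Otherwise at most $k-1$ of the child subtrees $D_c$ of $v$ meet $F$. The other child subtrees remain intact and attached to $v$, and their total capacity is at least $\underline\rho_v^{\,k}$. Together with the local generator, they serve $v$. Hence $J_k=0$.

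The distribution with mass $1/n$ on $F=\mathcal N$ and the rest on $\emptyset$ belongs to $\mathcal P_\infty$. It isolates $v$ with positive probability. Load is then shed unless $r_v\ge\underline\rho_v^{\,k}$. □

With less reserve than $\underline\rho_v^{\,k}$, no finite factor can replace the factor four in Theorem 4. For $k=1$, and for $k=2$ with heavy paths, we have $\rho_v=\underline\rho_v^{\,k}$ at every bus. Our placement then exceeds the necessary one only by the local term $a_v$.

The worst-case totals are as follows.

| Planning model | Always sufficient | Necessary on some instance | Instance |
|---|---|---|---|
| $N-1$ | $U+(n-1)U$ | $(n-1)U$ | path with one DER at its far end |
| $N-2$ | $U+\frac12U\log_2m$ | $\frac12U\log_2m$ | complete binary tree, equal DERs at its $m$ leaves |
| $N-k$, $k\ge2$ | $U+U\log_km$ | $\frac14U\log_km$ | complete $2k$-ary tree, equal DERs at its $m$ leaves |

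In the binary tree, each of the $\log_2m$ internal levels contributes $U/2$. In the $2k$-ary tree, each of the $\log_{2k}m\ge\frac12\log_km$ internal levels contributes $U(k+1)/(2k)$.

The same instances separate the optimal costs. Replace the generators by lossless batteries with ample energy, available in any size at every bus at price $\kappa$, and take $c^l\ge n\kappa$. Buying rating $a_v$ at each $v$ shows that $z_k\le\kappa\sum_va_v$. Against $\mathcal P_\infty$, every design pays at least $\kappa(a_v+\underline\rho_v^{\,k})$ for bus $v$, either in capacity or in expected penalty. This remains true if reserve is also sold at price $\kappa$. So $z_\infty/z_1$ can reach $n$, and the order of the factors in Corollary 5 cannot be improved.

## 4 Batteries with Finite Energy

The reserve units of Section 3 never have to be recharged. We now let the added devices be batteries that recharge through the same limited lines as the loads. This requires a simpler network model.

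**B.1** Only active power is modeled, with $d_{vt}\ge0$, $|\varphi_{vt}|\le W_v$ and $\varphi_{0t}\ge0$. The substation, of capacity $W_0$, is the only generator. There are no voltage limits.

**B.2** Bus $v$ has a lossless battery of energy capacity $I_v\ge0$ and unlimited power. It starts full and may discard energy.

With $\Delta t=1$ and no mismatch, the energy $\delta_{vt}$ missing from the battery at $v$ satisfies

$$\delta_{vt}\ge\delta_{v,t-1}+d_{vt}-\varphi_{vt}+\sum_{c:\,\pi(c)=v}\varphi_{ct},\qquad0\le\delta_{vt}\le I_v,\qquad\delta_{v0}=0.\tag{4}$$

Fix $K\le T$. We call $I$ *$k$-secure* if some nonanticipative policy satisfies (4) for every sequence of at most $K$ disruptions with disjoint windows, each removing any set of at most $k$ components of $\mathcal N$.

### 4.1 A Linear Test

A *situation* $q=(t,r)$ records that period $t$ is about to begin, that no recovery is in progress, and that $r$ disruptions have occurred. For $t\le T$, a *calm transition* leads to $(t+1,r)$. If also $r<K$, a *disruption transition* leads to $(\max\mathcal T_t+1,r+1)$. We keep only the situations reachable from $(1,0)$.

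Partition the whole tree into downward paths by selecting one child of each non-leaf bus. The unselected children are the heads. For a set $B$ of buses, write $I(B)$ and $d_t(B)$ for the sums over $B$. In this section, $\rho_v$ is the sum of $I(D_c)$ over the heads $c$ with parent $v$.

Consider one path $v_1,\dots,v_L$. Write $W_i=W_{v_i}$, $W_{L+1}=0$, $D_{v_{L+1}}=\emptyset$ and $B_{ij}=D_{v_i}\setminus D_{v_j}$. Introduce variables $\beta^q_{ij}$ for $1\le i<j\le L+1$, and set $\beta^q_{ij}=0$ for $i\ge j$. On every path we impose

$$\beta^q_{il}\le\beta^q_{ij}+\beta^q_{jl}\quad\forall i,j,l,\qquad\beta^q_{i,i+1}\le I(B_{i,i+1})\quad\forall i\le L,\tag{5a}$$

$$\beta^q_{ij}+d_t(B_{ij})-W_i-W_j\le\beta^{q'}_{ij}\qquad\forall i<j,\ \text{calm transitions }q\to q',\tag{5b}$$

$$\beta^q_{ij}+\sum_{s\in\mathcal T_t}d_s(B_{ij})\le\beta^{q'}_{ij}\qquad\forall i<j,\ \text{disruption transitions }q\to q'.\tag{5c}$$

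Here $t$ is the period of $q$. System (5) has $O(T^2n^3)$ constraints and is linear in $(\beta,I)$.

**Theorem 7.** *Assume B.1–B.2, and fix any partition into paths as above.*

1. *If $I$ is $2$-secure, then (5) is feasible.*
2. *If (5) is feasible, then the capacities $I_v+2\rho_v$ are $\infty$-secure.*

*Consequently, a $2$-secure design with storage at $m$ buses can be made $\infty$-secure with at most $1+\log_2m$ times its total capacity, whatever $K$, $T$ and $\tau$ are. On an unbranched feeder, $2$-security and $\infty$-security are equivalent.*

The proof tracks the total deficit downstream of each line, in the manner of the echelon stocks of Clark and Scarf (1960). Formula (7) below is the standard extremal solution of a system of difference constraints (Dechter et al. 1991).

*Proof.* *Part 1.* Fix a $2$-secure policy. Let $\beta^q_{ij}$ be the largest value of $\sum_{v\in B_{ij}}\delta_v$ over the finitely many $N-2$ histories that lead to $q$. Deficits lie in $[0,I_v]$, and $B_{il}\subseteq B_{ij}\cup B_{jl}$ for all indices. This gives (5a).

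The set $B_{ij}$ exchanges power only through components $v_i$ and $v_j$, the latter being absent if $j=L+1$. Extend a maximizing history by one calm period and sum (4) over $B_{ij}$ to obtain (5b). Extend it instead by a disruption that removes those components to obtain (5c).

*Part 2.* Define

$$E_v(t)=\sum_{s\le t}\big(d_s(D_v)-\varphi_{vs}\big).$$

On a given path write $E_i=E_{v_i}$ and $E_{L+1}=0$. We choose the flows $\varphi_{v_1},\dots,\varphi_{v_L}$, separately for each path, so that in every situation $q$

$$E_i-E_j\le\beta^q_{ij}\qquad\forall i,j.\tag{6}$$

For $i\ge j$, this says that $E_i$ is nonincreasing in $i$. Initially $E=0$, and (6) holds because (5a) with $l=i$ gives $\beta\ge0$.

During a disruption, set all flows to zero. This is feasible under every outage. At the end of the window, (6) holds for $i<j$ by (5c), and for $i\ge j$ because demands are nonnegative.

In a calm period leading from $q$ to $q'$, put $Y_i=E_i+d_t(D_{v_i})$ and choose

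$$E_i'=\max_j\big(Y_j-W_j-\beta^{q'}_{ji}\big),\qquad\varphi_{v_i}=Y_i-E'_i.\tag{7}$$

The term $j=i$ gives $E'_i\ge Y_i-W_i$. A term with $j<i$ is at most $Y_i+W_i$, by (6) and (5b). A term with $j\ge i$ is at most $Y_j\le Y_i$. Therefore $|\varphi_{v_i}|\le W_i$, $\varphi_{v_1}\ge0$ and $E'_{L+1}=0$. If $j$ attains the maximum for $i$, then (5a) gives, for every $l$,

$$E'_l\ \ge\ Y_j-W_j-\beta^{q'}_{jl}\ \ge\ E'_i-\beta^{q'}_{il}.$$

So (6) is preserved.

By (6) and (5a), in every situation

$$0\le E_i-E_{i+1}\le I(B_{i,i+1})=I_{v_i}+\rho_{v_i}.\tag{8}$$

These differences are nondecreasing within a window, so (8) holds in every period. Summing (8) along the path of a head $c$ gives $0\le E_c\le I(D_c)$.

Finally, define the actual deficits for $t\ge1$ by

$$\delta_{vt}=\rho_v+E_v(t)-\sum_{c:\,\pi(c)=v}E_c(t).$$

They satisfy the first inequality of (4), with $\rho_v$ discarded in the first period and equality afterwards. By (8), $E_v$ minus the term of the selected child, if any, lies in $[0,I_v+\rho_v]$. The terms of the heads sum to a number in $[0,\rho_v]$. Hence $0\le\delta_{vt}\le I_v+2\rho_v$, which proves part 2.

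For the last claims, select a child of largest $I(D_c)$ at every bus and apply Lemma 2 with weights $I_v$. On an unbranched feeder there are no heads, so $\rho=0$. □

### 4.2 Storage Sizing

Let $I^*_k$ be the least total capacity of a $k$-secure design, and let $n_L$ be the number of leaves.

**Corollary 8.** *Under B.1–B.2, one linear program of polynomial size yields an $\infty$-secure design of total capacity at most $(1+2\log_2n_L)\,I_2^*$, together with its policy. On an unbranched feeder this design is optimal for every $k\ge2$. Conversely, there are instances on complete binary trees with $I^*_\infty\ge(1+\frac12\log_2n_L)\,I^*_2>0$, and instances on unbranched feeders with $I^*_\infty\ge nI^*_1>0$.*

*Proof.* At each non-leaf bus, select a child whose subtree has the most leaves. Every bus then lies in $D_c$ for at most $\log_2n_L$ heads $c$. So $\sum_v\rho_v\le I(\mathcal N)\log_2n_L$ for every $I$.

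Minimize $I(\mathcal N)$ over $I\ge0$ and $\beta$ subject to (5). By part 1 of Theorem 7, the optimum is at most $I^*_2$, and $I_2^*\le I^*_k$ for $k\ge2$. Part 2 supplies the design and the policy. An unbranched feeder has $n_L=1$.

For the lower bounds, use the first two instances in the table of Section 3.3, with $K=1$ and with the periods of different buses more than $\tau$ apart. A window then contains at most one demand. The argument of Theorem 6 shows that $I=a$ is $k$-secure, while $\infty$-security requires $I_v\ge a_v+\underline\rho_v^{\,k}$ at every bus. □

## 5 Conclusions

In the models studied here, the second simultaneous failure is the one that matters. Planning against it reduces the worst-case reserve from linear in the number of buses to logarithmic in the number of DER sites. Planning against any larger fixed number changes only the constant. In particular, the good performance of the $N-1$ policy observed by Yang and Nagarajan (2022) does not follow from radiality alone, whereas $N-2$ planning comes with a guarantee.

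Several questions remain open. We do not know whether the regulators in Theorem 4 can be replaced by a polylogarithmic amount of further reserve, or whether the theorem extends to binding ramping limits. We have not optimized the factor four. Theorem 4 reduces each stage to polynomially many scenarios, but we do not claim that recursion (2) can be solved in polynomial time. Finally, our bound on energy capacity covers only ideal batteries and the requirement that no load be shed. Extending it to lossy batteries and expected costs would unite the two main results.
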